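# AN ITERATIVE METHOD FOR CONVEX PROGRAMS WITH A SLATER POINT AND AN ARBITRARY OPTIMAL SET

Claude

*Autonomous unpublished manuscript*

## Abstract

The method of Eremin and Mazurov alternates a Fejér operator with steps of size $\lambda_k$ on the objective. Their convergence theorem requires a nonempty bounded optimal set and an inner loop that reduces the constraint violation to $\lambda_k$. We treat problems in $R^n$ with a Lipschitz convex objective, a finite optimal value and a Slater point. The optimal set may be unbounded or empty. Let $\lambda_k\to0$ and $\sum\lambda_k=\infty$. We prove that the objective values tend to the optimum, and the distance to the feasible set tends to zero, if $\lambda_k^2\sum_{j<k}\lambda_j$ is bounded. When an optimal point exists, it suffices that $\lambda_k^2\sum_{j<k}\lambda_j^2$ be bounded. For subgradient projections with Lipschitz constraints, the same conclusions hold without the inner loop. For nonincreasing steps, both conditions are necessary over the class of problems and operators considered, already in $R^3$. The critical exponents for steps $k^{-\gamma}$ are thus $1/3$ and $1/4$.

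---

Let $f$ and $d$ be finite convex functions on $R^n$, with $f$ Lipschitz with constant 1. Our problem is to find

$$m=\inf_{x\in M}f(x),\qquad M=\{x\mid d(x)\le0\}\ne\varnothing. \tag{1}$$

The problem treated by Eremin and Mazurov [1] is the case $f(x)=(c,x)$, $|c|=1$. We write $\tilde M$ for the optimal set, $|x-M|$ for the distance from $x$ to $M$, and $d^+=\max(d,0)$. A *Slater point* is a point where $d<0$.

**I.** An operator $\varphi$ is **Fejér** with respect to $M$ if it fixes the points of $M$ and moves every other point strictly closer to each point of $M$. In the convergence proofs we use only the nonstrict inequality $|\varphi(p)-y|\le|p-y|$, $y\in M$. To dispense with the inner loop we shall need a quantitative form of it: for some $\kappa>0$,

$$|\varphi(p)-y|^2\le|p-y|^2-\kappa\,d^+(p)^2\qquad(p\in R^n,\ y\in M). \tag{2}$$

The usual operators have this property when $d=\max(f_1,\dots,f_l)$ and the $f_j$ are convex and Lipschitz. Indeed, let $h$ be convex, $L$-Lipschitz and nonpositive on $M$, and let $0<\alpha<2$. Put $T_h(p)=p-\alpha h(p)e/|e|^2$ with $e\in\partial h(p)$ if $h(p)>0$, and $T_h(p)=p$ otherwise. The subgradient inequality gives, for $y\in M$,

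$$|T_h(p)-y|^2\le|p-y|^2-\frac{2-\alpha}{\alpha}|T_h(p)-p|^2,\qquad |T_h(p)-p|\ge\frac{\alpha}{L}h^+(p).$$

Hence (2) holds for the following operators, which include all those listed explicitly in [1].

1) $T_h$, where $h$ is $\max_j f_j$, a positive combination of the $f_j^+$, or $(\sum_j(f_j^+)^2)^{1/2}$.

2) The product $T_{f_l}\cdots T_{f_1}$. If $a_1,\dots,a_l$ are the lengths of its successive moves from $p$, and $L$ is a common Lipschitz constant, then $f_j(p)\le La_j/\alpha+L\sum_{i<j}a_i$. Thus $d^+(p)^2\le\mathrm{const}\cdot\sum a_j^2$.

**II.** Let $\varphi$ be a Fejér operator and $p_0\in R^n$. Consider the process

$$q_k=\varphi^{n_k}(p_k),\qquad p_{k+1}=q_k-\lambda_kc_k,\qquad c_k\in\partial f(q_k), \tag{3}$$

where $\lambda_k>0$ and the integers $n_k\ge1$ obey one of two rules.

**Rule A.** The $n_k$ are such that $d(q_k)\le\varepsilon_k$, for prescribed tolerances $\varepsilon_k>0$.

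**Rule B.** The operator satisfies (2), and the $n_k$ are arbitrary; for instance, $n_k=1$. Under this rule we put $\varepsilon_k=\lambda_k$ by definition.

The theorem of [1] concerns rule A with $\varepsilon_k=\lambda_k$. It gives $|p_k-\tilde M|\to0$ and $f(p_k)\to m$ when $\tilde M$ is nonempty and bounded, $\lambda_k\to0$ and $\sum\lambda_k=\infty$. It needs no Slater point. We assume one in place of the hypothesis on $\tilde M$, and show in Section IV that both cannot be dropped together. Put $\Lambda_k=\sum_{j<k}\lambda_j$.

**Theorem 1.** *Let problem (1) have a Slater point, and let $m>-\infty$. Let process (3) follow rule A or rule B, with $\lambda_k\to0$, $\varepsilon_k\to0$ and $\sum\lambda_k=\infty$. Suppose that*

$$\sup_k\varepsilon_k^2S_k<\infty, \tag{4}$$

*where either*

1) *$S_k=\Lambda_k$, or*

2) *$S_k=\sum_{j<k}\lambda_j(\lambda_j+\varepsilon_j)$ and $\tilde M\neq\varnothing$.*

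*Then $f(p_k)\to m$ and $|p_k-M|\to0$.*

For $\varepsilon_k=\lambda_k=(k+1)^{-\gamma}$, the admissible ranges are $1/3\le\gamma\le1$ in case 1 and $1/4\le\gamma\le1$ in case 2. Under rule A, every vanishing nonsummable sequence of steps becomes admissible on taking $\varepsilon_k=\Lambda_{k+1}^{-1/2}$.

**Proof.** Put $h_k=f(q_k)$, $r_k=|q_k-M|$ and $\delta_k=d^+(p_{k+1})$. For $y\in M$,

$$|q_{k+1}-y|^2\le|q_k-y|^2-2\lambda_k(h_k-f(y))+\lambda_k^2. \tag{5}$$

Under rule B one may also subtract $\kappa\delta_k^2$ on the right. The iterates may be unbounded, so a small value of $d$ does not by itself make $r_k$ small. Lemma 1 reduces the theorem to the relation $r_k\to0$, which we then derive from Lemmas 2 and 3.

**Lemma 1.** *In any process (3) with $m>-\infty$ and $\sum\lambda_k=\infty$, suppose that $\rho^*=\limsup r_k$ and $\lambda^*=\limsup\lambda_k$ are finite. Then*

$$\limsup h_k\le m+(3n+3)(2\rho^*+\lambda^*).$$

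*Proof.* We adapt to infeasible iterates the obtuse-angle argument of Beretta, Cesari, Colomboni and Paudice [2].

Fix $\rho>\rho^*$, $\lambda>\lambda^*$ and $a>m+\lambda/2$, and put $\Delta=2\rho+\lambda$. There are arbitrarily large $s$ with $h_s\le a$. Otherwise (5), applied with $f(y)<a-\lambda/2$, would contradict $\sum\lambda_k=\infty$. Choose such an $s$ so large that $r_k\le\rho$ and $\lambda_k\le\lambda$ for $k\ge s$. Let $y_k$ be the projection of $q_k$ onto $M$. Since $|q_{k+1}-y_k|\le|p_{k+1}-y_k|\le\rho+\lambda$, we have $h_{k+1}\le h_k+\Delta$ for $k\ge s$.

It suffices to exclude the inequality $h_N>a+(3n+2)\Delta$ for $N>s$. Suppose that it holds. For $j=0,\dots,n$, let $k_j$ be the last index in $[s,N]$ with $h_{k_j}\le a+3j\Delta$. Put $x_j=q_{k_j}$ and $u_j=q_N-x_j$. Then

$$a+(3j-1)\Delta<f(x_j)\le a+3j\Delta,\qquad |u_j|\ge(c_N,u_j)\ge h_N-f(x_j)>2\Delta\ge4\rho .$$

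For $i<j$, the point $y=\frac34y_{k_j}+\frac14y_{k_i}\in M$ lies within $\rho$ of $\frac34x_j+\frac14x_i$. Hence

$$f(y)\le f(x_j)-\Delta/2+\rho=f(x_j)-\lambda/2.$$

Since $h_k\ge f(x_j)$ for $k_j\le k\le N$, inequality (5) gives $|q_N-y|\le|x_j-y|$. Therefore

$$|u_j|^2\le2(u_j,y-x_j)\le\tfrac12(u_j,u_j-u_i)+2\rho|u_j|,$$

and so $(u_i,u_j)\le|u_j|(4\rho-|u_j|)\le0$.

Any linear relation among the $u_j$ can be written as $\sum_{i\in I}\alpha_iu_i=\sum_{j\in J}\alpha_ju_j$, with $I,J$ disjoint and all coefficients positive. The common value $w$ satisfies $|w|^2\le0$. Taking the scalar product with $c_N$ then shows that $I=J=\varnothing$. We have obtained $n+1$ independent vectors in $R^n$, a contradiction. ∎

Move the origin to the Slater point and multiply $d$ by a constant so that $d(0)=-1$. This changes $\kappa$, or the tolerances of rule A, by a constant factor. We may also assume $\kappa\le1$. Put $\mu=f(0)-m$.

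**Lemma 2.** *To every $x\in R^n$ one can assign a point $\hat x\in M$ and a number $\omega(x)\in[0,|x|]$ such that*

$$f(\hat x)\le f(x)+\mu d^+(x),\qquad|\hat x-x|\le\omega(x)\,d^+(x). \tag{6}$$

*Moreover, for each $T\ge f(0)$,*

$$\sup\{\omega(x)\mid|x|\le R,\ f(x)\le T\}=o(R)\qquad(R\to\infty). \tag{7}$$

*Proof.* We begin with the contraction towards a Slater point used by Robinson [3]. Put $\delta=d^+(x)$ and $x'=x/(1+\delta)$. By convexity, $x'\in M$ and $(1+\delta)f(x')\le f(x)+\delta f(0)$. Consequently $f(x')\le f(x)+\mu\delta$ and $f(x')\le\max(f(x),f(0))$.

The nonempty sets $M\cap\{f\le T\}$ have a common recession cone $Q$ [4, §8]. Moving a point of $M$ along a vector of $Q$ keeps it in $M$ and does not increase $f$. Let $w$ be the point of $Q$ nearest to $x'$, and put

$$\omega(x)=|x'-w|,\qquad \hat x=x'+\delta w.$$

Then $\omega(x)\le|x'|\le|x|$ and $\hat x-x=\delta(w-x')$, which gives (6).

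If (7) failed, there would be points $x_i'\in M\cap\{f\le T\}$ with $|x_i'|\to\infty$ and with $|x_i'-Q|/|x_i'|$ bounded away from zero. But every limit point of $x_i'/|x_i'|$ belongs to $Q$. ∎

By (6), $f(x)\ge m-\mu d^+(x)$ for all $x$. Under rule A this gives $h_k\ge m-\mu\varepsilon_k$. Under rule B it gives $h_k\ge m-\mu\delta_k-\lambda_k$, and we have $2\mu\lambda_k\delta_k-\kappa\delta_k^2\le\mu^2\lambda_k^2/\kappa$. Under either rule, then, (5) yields

$$|q_{k+1}-y|^2\le|q_k-y|^2+2\lambda_k(f(y)-m)+C\lambda_k(\lambda_k+\varepsilon_k)$$

with a constant $C$. Taking $y=0$ in case 1 and $y\in\tilde M$ in case 2, we obtain

$$\max_{k\le N}(|p_k|+|q_k|)=O(\sqrt{S_N}). \tag{8}$$

Put $K_N=1+\max_{k\le N}\max\{\omega(p_k),\omega(q_k)\}$. By (8), $K_N=O(\sqrt{S_N})$.

**Lemma 3.** *There are numbers $\eta_N\to0$ such that $\eta_N=O(S_N^{-1/2})$ and $r_N=O(\eta_NK_N)$.*

*Proof.* Under rule A, take $\eta_N=\varepsilon_N$ and use (4) and (6).

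Consider rule B. A direct recursion for $r_k$ would lose a factor $K_N$. Instead we compare the process with a feasible proximal sequence, which we correct once in each of a series of geometrically shrinking blocks. Throughout, $N$ is sufficiently large.

*Step 1: the blocks.* Let

$$I_N=\{k<N\mid\Lambda_N-\Lambda_k\le S_N/2\},\qquad\eta_N=\max_{k\in I_N}\lambda_k.$$

Since $S_N\le\Lambda_N$ for large $N$, we have $\min I_N\to\infty$. Hence $\eta_N\to0$ and $\sum_{k\in I_N}\lambda_k\ge S_N/4$. Also $S_k\ge S_N/2$ on $I_N$. This is immediate in case 1, and in case 2 it follows from $S_N-S_k\le\eta_NS_N$. Thus (4) gives $\eta_N=O(S_N^{-1/2})$.

Drop the subscript $N$ from $S$, $K$ and $\eta$, and put

$$A=2\cdot10^4,\qquad\tau=A\eta K^2/\kappa,\qquad W_j=2^j\tau .$$

Then $\eta\le\tau=o(S)$. Let $\nu\ge0$ be the largest integer with $16W_\nu\le S$, so that $W_\nu>S/32$. Going backwards from $N-1$, cut off consecutive blocks of indices, numbered $0,1,\dots,\nu$, such that the sum of the $\lambda_k$ over block $j$ lies in $[W_j,2W_j]$. They fit in $I_N$, since $\sum_j2W_j\le S/4$.

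*Step 2: one iteration.* Call $(z,v)$ a *supporting pair* if $z\in M$ and

$$G(y):=f(y)-f(z)-(v,y-z)\ge0\qquad\text{for all }y\in M.$$

Given $p,v\in R^n$ and $a>0$, let $z'$ minimize $f(y)-(v,y)+|y-p|^2/(2a)$ over $M$, and put $v'=v+(p-z')/a$. By the optimality condition, $(z',v')$ is a supporting pair. We denote it by $\Pi(p,v,a)$.

To *advance* a supporting pair $(z,v)$ from index $k$ to index $k+1$ means to replace it by $(z',v')=\Pi(z,0,\lambda_k)$. Then $z-z'=\lambda_kv'$. Adding the inequalities that define the two pairs gives $(v'-v,z'-z)\ge0$. Hence $|v'|\le|v|$, a familiar property of proximal steps [5]. Also $\lambda_k|v'|^2\le f(z)-f(z')\le\lambda_k|v'|$, so $|v'|\le1$.

Let $G_k$ be the function $G$ of the pair $(z',v')$, and put $g_k=G_k(\hat p_{k+1})\ge0$. Suppose that, for some $B\ge4$,

$$\mu+K|v|\le B. \tag{9}$$

The function $G_k$ is convex and 2-Lipschitz, vanishes at $z'$, and has the subgradient $w=c_k-v'$ at $q_k$. Using (6) and (9) in the last inequality, we find

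$$(w,q_k-z)\ge G_k(q_k)-2\lambda_k\ge G_k(p_{k+1})-4\lambda_k\ge g_k-B\delta_k-4\lambda_k .$$

Since $p_{k+1}-z'=q_k-z-\lambda_kw$ and $|w|\le2$, inequality (2) gives

$$|q_{k+1}-z'|^2\le|q_k-z|^2-2\lambda_kg_k+2B\lambda_k\delta_k+12\lambda_k^2-\kappa\delta_k^2 .$$

Now $2B\lambda_k\delta_k\le\kappa\delta_k^2/2+2B^2\lambda_k^2/\kappa$ and $12\le B^2/\kappa$. With $b=6B^2\eta/\kappa$ we therefore have, for $k\in I_N$,

$$|q_{k+1}-z'|^2\le|q_k-z|^2-\lambda_k\Bigl(2g_k+\frac{\kappa\delta_k^2}{2\eta}\Bigr)+\frac b2\lambda_k . \tag{10}$$

*Step 3: one block.* Suppose that at the first index $s$ of block $j$ we have a supporting pair $(z,v)$ satisfying (9). Put $E_j=|q_s-z|$ and $D_j=(E_j^2+bW_j)^{1/2}$. Advance the pair through the block and sum (10). For some index $k$ of the block,

$$2g_k+\frac{\kappa\delta_k^2}{2\eta}\le\frac{D_j^2}{W_j}.$$

Return to the pair $(z',v')$ obtained at index $k+1$, and replace it by

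$$(z'',v'')=\Pi(p_{k+1},v',a),\qquad a=W_j/16.$$

The point $z''$ minimizes $2aG_k(y)+|y-p_{k+1}|^2$ on $M$. Compare it with $y=\hat p_{k+1}$. Since $G_k(z'')\ge0$ and $a\ge2\eta K^2/\kappa$,

$$|z''-p_{k+1}|^2\le2ag_k+K^2\delta_k^2\le D_j^2/16 .$$

By the Fejér property and the definition of $v''$,

$$|q_{k+1}-z''|\le D_j/4,\qquad|v''|\le|v|+4D_j/W_j . \tag{11}$$

Advance the new pair through the remaining indices of the block. Provided that it satisfies (9), inequality (10) gives

$$E_{j-1}^2\le D_j^2/16+bW_j . \tag{12}$$

Here $E_{-1}$ denotes the distance from $q_N$ to the last point $z$ constructed. In particular, $r_N\le E_{-1}$.

*Step 4: all blocks.* Begin block $\nu$ with the pair $(z^0,v^0)=\Pi(0,0,S)$. Comparison with $y=0$ gives $|z^0|^2\le2\mu S$, and $v^0=-z^0/S$. By (8), $E_\nu=O(\sqrt S)$. Hence the number

$$B=4+2\bigl(\mu+K|v^0|+8KE_\nu/W_\nu\bigr)$$

is bounded independently of $N$. We show by descending induction that (9) always holds and that

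$$E_j^2\le3bW_j+16^{j-\nu}E_\nu^2\qquad(j=\nu,\dots,0,-1). \tag{13}$$

Both assertions hold at the start. Suppose that (13) holds for $\nu,\dots,j$, where $j\ge0$, and that (9) holds up to the start of block $j$. Then $D_i\le2\sqrt{bW_i}+4^{i-\nu}E_\nu$ for $i\ge j$. By (11), the replacements in blocks $\nu,\dots,j$ increase $K|v|$ in total by at most

$$K\sum_{i=j}^{\nu}\Bigl(8\sqrt{b/W_i}+4\cdot2^{i-\nu}\frac{E_\nu}{W_\nu}\Bigr)\le28B\sqrt{6/A}+\frac{8KE_\nu}{W_\nu}\le\frac B2+\frac{8KE_\nu}{W_\nu}.$$

Advancing a pair does not increase $|v|$, so (9) holds throughout block $j$. Now (12) gives $E_{j-1}^2\le\frac52bW_{j-1}+16^{j-1-\nu}E_\nu^2$, which completes the induction.

Finally, since $4^{-\nu}\le\tau/W_\nu$, inequality (13) gives

$$r_N\le\sqrt{2b\tau}+\frac{\tau E_\nu}{W_\nu}=\frac{\eta K}{\kappa}\Bigl(B\sqrt{12A}+A\frac{KE_\nu}{W_\nu}\Bigr)=O(\eta K).\qquad∎$$

We can now finish the proof of the theorem. Lemma 3 and the bound $K_N=O(\sqrt{S_N})$ show that $r_N$ is bounded. By Lemma 1, the values $f(q_k)$, and hence the values $f(p_k)$, are bounded above.

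If $S_N\to\infty$, then (7) and (8) improve the bound on $K_N$ to $o(\sqrt{S_N})$, and Lemma 3 gives $r_N\to0$. If $S_N$ is bounded, then so is $K_N$, and $r_N\to0$ because $\eta_N\to0$.

A second application of Lemma 1 gives $\limsup h_k\le m$, while $h_k\ge m-r_k$. Since $|p_{k+1}-q_k|\le\lambda_k$, the theorem follows. ∎

Let us compare this with later work on processes of type (3). The convergence theorems of Helou Neto and De Pierro [6] and of Iiduka [7] admit general feasibility operators, but rely on boundedness assumptions. The randomized feasibility methods of Nedić [8] and of Nedić and Necoara [9] need no inner loop, but their analysis assumes an optimal point and a uniform linear error bound. A Slater point does not supply such a bound on an unbounded set. Lorenz, Pfetsch and Tillmann [10] allow infeasible iterates whose distance from the exact projection is prescribed.

The closest result to Lemma 1 is that of [2]: with exact projections and a constant step $\lambda$, the last value exceeds the best one by at most $n\lambda$. Working through shrinking final segments of a trajectory is reminiscent of the last-iterate analysis of Shamir and Zhang [11]. To our knowledge, the feasibility estimate of Lemma 3 under rule B, the conditions (4), and their necessity are new.

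**III.** We now show that, for $\varepsilon_k=\lambda_k$ and nonincreasing steps, condition (4) cannot be weakened under either rule.

**Theorem 2.** *Let $\lambda_k>0$ be nonincreasing, with $\lambda_k\to0$ and $\sum\lambda_k=\infty$.*

1) *Suppose that $\lambda_k^2\Lambda_k$ is unbounded. Then there is a problem (1) in $R^3$, with linear $f$, Lipschitz $d$, a Slater point and finite $m$, together with a continuous Fejér operator satisfying (2) and an initial point, for which process (3) with $n_k=1$ satisfies*

$$d(q_k)\le\lambda_k\ \text{ for all }k,\qquad\limsup f(p_k)=+\infty .$$

2) *If $\lambda_k^2\sum_{j<k}\lambda_j^2$ is unbounded, there is such an example with $\tilde M\ne\varnothing$.*

**Proof.** The trajectory will move along the bottom of $M$ and cross a distant side face, beyond which $d$ grows very slowly. A Fejér move will then convert its distance from $M$ into height.

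*Step 1: the problem.* After a dilation we may assume $\lambda_0\le1$. Put $\Sigma_k=\Lambda_k$ in case 1 and $\Sigma_k=\sum_{j<k}\lambda_j^2$ in case 2. Let $s_i=30^{-i}$ and $k_0=0$. For $i=1,2,\dots$, first choose $l_i>k_{i-1}$ with

$$\lambda_{l_i}\le2^{-i-1},\qquad\Lambda_{l_i}-\Lambda_{k_{i-1}+1}>i.$$

Then choose $k_i>l_i$ so that the number $Z_i=5i/\lambda_{k_i}$ satisfies

$$Z_i\ge\Lambda_{l_i}+6i,\qquad\Sigma_{k_i}-\Sigma_{l_i}>2^{i+1}(10Z_i/s_{i-1})^2. \tag{14}$$

This is possible because $\lambda_k\to0$ and $\lambda_k^2\Sigma_k$ is unbounded.

Write points of $R^3$ as $(u,t)$, where $u=(\xi,\zeta)$, and let $f$ be the height $t$. Put

$$H(\zeta)=\sum_{i\ge1}2^{-i}\Bigl(1-\frac{\zeta}{4Z_i}\Bigr)^+\ \text{ in case 1},\qquad H=0\ \text{ in case 2},$$

$$w_i(u)=\frac{\lambda_{k_i}}{5i}(\zeta-s_i\xi-Z_i),\qquad d=\sup\{-\xi,\,-\zeta,\,H(\zeta)-t,\,w_1,\,w_2,\dots\}.$$

The function $d$ is convex and $\sqrt2$-Lipschitz, and $d(1,1,2)\le-1/2$. Since $0\le H\le1$ for $\zeta\ge0$, the value $m$ is finite. In case 2 the origin is optimal. We call the surface $t=H(\zeta)$ the *floor*. Let $M_i\supset M$ be the set obtained by omitting the constraints $w_j\le0$ with $j\ge i$.

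*Step 2: the trajectory.* Let $p=(u,t)$, where $u$ satisfies those constraints of $M_i$ that do not involve $t$. If $t\ge H(\zeta)$, put $\psi_i(p)=p$. If $t<H(\zeta)$, define $\psi_i(p)$ as follows.

In case 1, it is the projection of $p$ onto $M_i$. This point lies on the floor. Otherwise it would also be the projection onto the set without the floor constraint, and that set contains $p$.

In case 2, it is $(u+a(1,s_{i-1}),0)$, where $a>0$ is chosen so that $|u|^2$ increases by $t^2/2$. This point also lies in $M_i$ and on the floor.

In both cases, for $p$ below the floor,

$$|\psi_i(p)-y|^2\le|p-y|^2-\tfrac12(H(\zeta)-t)^2\qquad(y\in M_i). \tag{15}$$

In case 1 this holds because $|p-M_i|\ge(H(\zeta)-t)/\sqrt2$. In case 2 it holds because $|\psi_i(p)|^2=|p|^2-t^2/2$, while $\psi_i(p)-p$ and $y$ have nonnegative coordinates.

Put $p_0=q_0=(0,0,1)$ and $p_{k+1}=q_k-(0,0,\lambda_k)$. The points $q_k$ are built in stages, the first of which begins at $q_0$. During stage $i$ we put $q_{k+1}=\psi_i(p_{k+1})$, until we first reach a point $q_k=(u,t)$ with

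$$\zeta-s_i\xi\ge Z_i+3i. \tag{16}$$

This point ends the stage. We then *jump* to $q_{k+1}=(u',i)$, where $u'$ is the projection of $u$ onto the line $w_i=0$. Stage $i+1$ begins there. Within a stage, the points descend vertically until they reach the floor, and afterwards stay on it.

We prove three assertions by induction on $i$: stage $i$ begins in $M$; it ends at an index at most $k_i$; and no move $p_k\mapsto q_k$ increases the distance to any point of $M$.

The last assertion holds within the current stage by (15), and it gives $|q_k-q_0|\le\Lambda_k$. By (14), stage $i$ is therefore still running at index $l_i$, and $|q_{l_i}|\le Z_i$. By the choice of $l_i$, the point $q_{l_i}$ is on the floor. Suppose that (16) fails at all indices of the stage up to $k_i$, and write $s=s_{i-1}$.

**Case 1.** The point $y=(4Z_i/s,\,4Z_i,\,H(4Z_i))$ belongs to $M_i$, and $|q_{l_i}-y|\le10Z_i/s$. By (15), inequality (5) holds for this $y$ during the stage. For $k\ge l_i$, as long as the height of $q_k$ exceeds $H(4Z_i)+2^{-i-1}$, each step reduces $|q_k-y|^2$ by at least $2^{-i-1}\lambda_k$.

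By (14), there is a first $k\in[l_i,k_i]$ at which the height is at most $H(4Z_i)+2^{-i-1}$. At that index the definition of $H$ forces $\zeta\ge2Z_i$. Also $|q_k-y|\le10Z_i/s$, so $\xi\le14Z_i/s$. Thus $\zeta-s_i\xi\ge\frac32Z_i\ge Z_i+3i$, a contradiction.

**Case 2.** Between the indices $l_i$ and $k_i$, the point $u$ moves in the direction $(1,s)$, and $|u|^2$ grows by $\frac12(\Sigma_{k_i}-\Sigma_{l_i})>(10Z_i/s)^2$. The distance covered is therefore at least $9Z_i/s$. Hence $\zeta-s_i\xi$ grows by at least $9Z_i\cdot\frac{29}{30}/\sqrt2>6Z_i$, from an initial value of at least $-Z_i$. Again (16) holds, a contradiction.

*Step 3: the tolerance and the jump.* Within a stage, (15) with $y=q_k$ gives $|q_{k+1}-q_k|\le\lambda_k\le1$. So $\zeta-s_i\xi-Z_i\le3i+2\le5i$ throughout stage $i$, and thus $w_i\le\lambda_{k_i}\le\lambda_k$. For $j>i$ we have $\zeta\le\Lambda_{k_i}\le Z_j$, so $w_j\le0$. Since $q_k\in M_i$, it follows that $d(q_k)\le\lambda_k$.

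At the jump, $u'$ has a strictly larger first coordinate than $u$, and a smaller but positive second coordinate. Hence $(u',i)\in M$. Moreover, $|u-u'|>2i$, and the height $t'$ of $p_{k+1}$ is at most $1$. For $y=(u_y,t_y)\in M$ we therefore have

$$|u'-u_y|^2\le|u-u_y|^2-4i^2,\qquad(i-t_y)^2-(t'-t_y)^2=i^2-t'^2-2t_y(i-t')\le i^2 .$$

The jump thus reduces the squared distance to every point of $M$ by at least 3. This completes the induction. The heights after the jumps tend to infinity, so $\limsup f(p_k)=+\infty$.

*Step 4: the operator.* If $p_{k+1}\in M$, then $q_{k+1}=p_{k+1}$. If $p_{k+1}=(u,t)\notin M$, then

$$d(p_{k+1})=H(\zeta)-t\le1.$$

Indeed, either $u$ has not yet moved during the stage, and only the floor constraint is violated, or $q_k$ is on the floor and $H(\zeta)-t=\lambda_k\ge w_i(u)$. By (15) and Step 3,

$$|q_k-y|^2\le|p_k-y|^2-\tfrac12d^+(p_k)^2\qquad(y\in M,\ k\ge0). \tag{17}$$

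The vector $(1,0,0)$ is a recession direction of $M$. Letting $y$ tend to infinity along it in (17), we see that $\xi$ never decreases along the trajectory. It increases strictly at each jump. It tends to infinity, because $Z_i\le\zeta\le Z_1+s_1\xi$ at the end of each stage $i\ge2$.

Thus each bounded set contains only finitely many $p_k$, and points $q_k$ of different stages produce different points $p_{k+1}$. Within one stage, $p_{k+1}$ determines $q_{k+1}$. The assignment $p_k\mapsto q_k$ is therefore well defined.

Replacing $p_k,q_k$ by $p,\ p+q_k-p_k$ changes the difference of the squared distances in (17) by $2(q_k-p_k,p-p_k)$, which does not depend on $y$. We can therefore surround the distinct points $p_k\notin M$ by a locally finite family of disjoint closed balls on which

$$|p+q_k-p_k-y|^2\le|p-y|^2-\tfrac14d^+(p)^2\qquad(y\in M).$$

The projection $P$ onto $M$ satisfies (2) with $\kappa=1/2$. Put $\varphi=P$ outside the balls. On the ball centred at $p_k$, put

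$$\varphi(p)=\theta(p)(p+q_k-p_k)+(1-\theta(p))P(p),$$

where $\theta$ is continuous with values in $[0,1]$, equals 1 at the centre and vanishes on the boundary. This operator is continuous. By convexity of the squared norm it satisfies (2) with $\kappa=1/4$, and in particular it is Fejér. Finally, $\varphi(p_k)=q_k$ for all $k$. ∎

Theorem 2 establishes necessity over the whole class of operators. It does not exclude weaker conditions for a particular operator of Section I.

**IV.** We close with two consequences of the proofs.

First, the Slater point cannot be omitted from Theorem 1, case 1, for any nonincreasing steps with $\varepsilon_k=\lambda_k$. In case 1 of the construction, take $Z_i=\Lambda_{l_i}+6i$ and only then choose $k_i$ to satisfy (14). This requires only $\sum\lambda_k=\infty$. The relation $Z_i=5i/\lambda_{k_i}$ served solely to produce a Slater point, so all the other assertions of Theorem 2, case 1, remain valid.

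Second, consider the constant-step setting of [1]: $f$ is linear, $\tilde M$ is nonempty and bounded, and rule A holds with $\lambda_k=\varepsilon_k=\varepsilon\le1$. It is proved there that eventually $|p_k-\tilde M|$, and hence $|f(p_k)-m|$, is at most

$$D(\varepsilon)=2\varepsilon+\sup\{|x-\tilde M|\mid f(x)\le m+\varepsilon,\ d(x)\le\varepsilon\}.$$

This quantity has order $\sqrt\varepsilon$ already for the unit ball, with $d(x)=|x|-1$. Suppose in addition that a Slater point exists. The iterates eventually lie in a bounded set independent of $\varepsilon$, so (6) gives $\limsup r_k=O(\varepsilon)$. Lemma 1 and the inequality $h_k\ge m-r_k$ then give

$$\limsup_{k\to\infty}|f(p_k)-m|\le C\varepsilon,$$

where $C$ depends on the problem, but not on the operator or on $\varepsilon$.

## REFERENCES CITED

1. I. I. Eremin, Vl. D. Mazurov, An iterative method for solving a convex programming problem, Dokl. Akad. Nauk SSSR (1966).
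2. G. Beretta, T. Cesari, R. Colomboni, A. Paudice, A minimax analysis of the last iterate of the subgradient method in finite dimension, arXiv:2607.15980 (2026).
3. S. M. Robinson, An application of error bounds for convex programming in a linear space, SIAM J. Control, 13, 271 (1975).
4. R. T. Rockafellar, *Convex Analysis*, Princeton, 1970.
5. O. Güler, On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optim., 29, 403 (1991).
6. E. S. Helou Neto, A. R. De Pierro, Incremental subgradients for constrained convex optimization: a unified framework and new methods, SIAM J. Optim., 20, 1547 (2009).
7. H. Iiduka, Convergence analysis of iterative methods for nonsmooth convex optimization over fixed point sets of quasi-nonexpansive mappings, arXiv:1510.06148 (2015).
8. A. Nedić, Random algorithms for convex minimization problems, Math. Program., 129, 225 (2011).
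9. A. Nedić, I. Necoara, Random minibatch subgradient algorithms for convex problems with functional constraints, arXiv:1903.02117 (2019).
10. D. A. Lorenz, M. E. Pfetsch, A. M. Tillmann, An infeasible-point subgradient method using adaptive approximate projections, arXiv:1104.5351 (2011).
11. O. Shamir, T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, Proc. ICML (2013).
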